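# When Can Preferences Be Learned under the Neighborhood Effect? A Characterization of Learnable Treatment Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

The feedback on a user-item pair may depend on which other pairs in its row and column were exposed. Recent debiasing methods summarize this neighborhood effect by a treatment representation and minimize a reweighted loss. However, an exposure matrix shows each user and each item with only one neighborhood, and it was unknown whether any method can learn a personalized model from it. We answer this question, under overlap, for every continuous representation that combines a row summary with a column summary. Low-rank models are learnable if and only if the representation has no *rotation code*, a finite-dimensional symmetry that we define. For regular scalar representations, learning is possible exactly when the representation is not a sum after a change of variables. In particular, the number of exposed neighbors is not learnable by any algorithm, even with known propensities, no noise, and rank-two feedback. For all learnable representations, we give an estimator that requires only bounded and equicontinuous feedback. We further show that the minimax squared error for well-conditioned feedback is $n^{-2/3+o(1)}$, and that separated singular values or a second exposure log restore learnability for neighbor counts.

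## 1 Introduction

Recommender systems are trained on exposed user-item pairs, which do not represent all pairs. Inverse propensity scoring and doubly robust learning correct this selection bias when the feedback on each pair depends only on its own exposure (Schnabel et al., 2016; Wang et al., 2019).

Li et al. (2024) allow feedback to depend also on a representation $g$ of the neighboring exposures. To separate preference from this neighborhood effect, they define an ideal loss that averages over a chosen distribution of $g$. They show that this loss is identifiable, and train matrix factorization on kernel-weighted estimates of it, called N-IPS and N-DR. Their real-world experiments take $g$ to be the number of exposed pairs with the same user, the same item, or either. How to choose the representation is left open.

However, evaluating a given model is easier than learning one. Matrix factorization has parameters for each user, and each user has just one realized row of exposures. The effect of that row can therefore be absorbed into the user's embedding. The generalization analysis of Li et al. treats the user-item pairs as independent, so it does not address this difficulty.

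In this paper, we determine exactly when the difficulty can be overcome.

- We give a necessary and sufficient condition on the representation for learnability (Theorem 1).
- We show that neighbor counts force a constant excess loss on every algorithm (Theorem 2). Among regular scalar representations, additivity is the only obstruction (Theorem 3).
- We determine the minimax exponent in the learnable scalar cases, and give two remedies for neighbor counts (Theorems 4 and 5).

## 2 Preliminaries: The Ideal Loss under Interference

There are $m$ users and $n$ items, and all limits are taken along a sequence of designs with $m,n\to\infty$. Let $o_{u,i}\in\{0,1\}$ denote exposure. Let $r_{u,i}(1,g)$ be the fixed potential feedback of $(u,i)$ when it is exposed and its representation equals $g\in\mathcal G$. Write $R(g)$ for the matrix of these values, and put $W(g)=R(g)/\sqrt{mn}$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms, and $\mathrm O(k)$ is the orthogonal group.

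A *modulus* is a continuous nondecreasing function $\omega$ with $\omega(0)=0$. The class $\mathcal H_\omega$ consists of all instances satisfying
$$|r_{u,i}(1,g)|\le1,\qquad |r_{u,i}(1,g)-r_{u,i}(1,g')|\le\omega(|g-g'|).$$
No rank condition is imposed on the feedback.

For a probability measure $\pi$ on $\mathcal G$, the ideal loss of Li et al. with squared error is
$$\mathcal L^{\rm N}_{\rm ideal}(\hat R)=\int\frac{\|\hat R-R(g)\|_F^2}{mn}\,\pi(dg)=\frac{\|\hat R-\bar R\|_F^2}{mn}+\text{const},\qquad \bar R=\int R(g)\,\pi(dg).$$
Let $\mathcal F_d$ be the set of matrices of rank at most $d$ with entries in $[-1,1]$. The excess loss is
$$\mathcal E_d(\hat R)=\mathcal L^{\rm N}_{\rm ideal}(\hat R)-\min_{F\in\mathcal F_d}\mathcal L^{\rm N}_{\rm ideal}(F).$$

A *learner* is a possibly randomized function of the exposures and the recorded feedback. It knows the design, the representation, $\pi$ and $\omega$. A representation is **learnable for $\pi$** if, for every $\omega$ and $d$, some learner with values in $\mathcal F_d$ satisfies $\sup_{\mathcal H_\omega}\mathbb E\,\mathcal E_d(\hat R)\to0$. Our lower bounds also apply to learners that output arbitrary matrices.

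## 3 Modeling Learnability under Neighborhood Effect

### 3.1 Beyond Independent User-Item Pairs

**Assumption 1 (Row-Column Representation).** The sets $\mathcal A,\mathcal B,\mathcal G$ are closed subsets of Euclidean spaces, and $\phi:\mathcal A\times\mathcal B\to\mathcal G$ is continuous and onto. The summary $a_u\in\mathcal A$ is a known function of the exposures in row $u$, and $b_i\in\mathcal B$ is a known function of those in column $i$. When $o_{u,i}=1$, we record
$$r_{u,i}=r_{u,i}\big(1,\phi(a_u,b_i)\big)+\xi_{u,i}.$$
The exposures are independent, with known propensities $p_{u,i}\ge p_0>0$. The noises $\xi_{u,i}$ are i.i.d. $N(0,s^2)$ with $s\ge0$, independent of the exposures.

The propensities may be related to the potential feedback in any way. The row summaries are mutually independent, and so are the column summaries, but the two families depend on each other.

**Assumption 2 (Overlap).**

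(a) The laws of the $a_u$ are uniformly tight. There is a finite measure $\mu$ on $\mathcal A$ such that every open ball $I$ of $\mathcal A$ satisfies
$$\liminf\min_u\mathbb P(a_u\in I)>0,\qquad \limsup\max_u\mathbb P(a_u\in I)\le\mu(I).$$
The analogous conditions hold for the $b_i$.

(b) For every $g\in\operatorname{supp}\pi$, the equation $\phi(a,b)=g$ has a solution $b$ for each $a$, and a solution $a$ for each $b$.

For example, let $m\asymp n$ and take the standardized counts
$$a_u=\frac{\sum_i o_{u,i}-n\bar p}{\sqrt n},\qquad b_i=\frac{\sum_u o_{u,i}-m\bar p}{\sqrt n}.\tag{1}$$
Suppose that $p_{u,i}\in[p_0,1-p_0]$, and that the row and column sums of the propensities are within $O(\sqrt n)$ of $n\bar p$ and $m\bar p$. Then the Berry–Esseen theorem gives (a). For an exposed pair, the number of exposed neighbors is an affine function of $\phi(a_u,b_i)=a_u+b_i$, and this $\phi$ satisfies (b).

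### 3.2 Proposed Criterion for Learnability

**Definition (Rotation Code).** A rotation code on a relatively open set $J\subseteq\mathcal G$ consists of continuous maps $\alpha:\mathcal A\to\mathbb R^k$, $\beta:\mathcal B\to\mathbb R^k$ and $\rho:J\to\mathrm O(k)$, with $\alpha$ and $\beta$ not both constant, such that
$$\alpha(a)=\rho\big(\phi(a,b)\big)\,\beta(b)\qquad\text{whenever }\phi(a,b)\in J.$$

**Theorem 1 (Characterization of Learnability).** Under Assumptions 1–2, $\phi$ is learnable for $\pi$ if and only if it has no rotation code on an open set $J$ with $\pi(J)>0$. More precisely:

(a) If there is no such code, then for every $\omega$ there is an estimator $\tilde R$ such that $\|\tilde R-\bar R\|/\sqrt{mn}\to0$ in probability, uniformly over $\mathcal H_\omega$. For every $d$, its Frobenius projection $\hat R$ onto $\mathcal F_d$ satisfies $\sup_{\mathcal H_\omega}\mathbb E\,\mathcal E_d(\hat R)\to0$.

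(b) If there is such a code in $\mathbb R^k$, then there are a modulus $\omega$ and a constant $c>0$ with the following property. For all large $m,n$ and every learner, some instance in $\mathcal H_\omega$ has $\mathbb E\,\mathcal E_d(\hat R)\ge c$ for all $d\ge k+1$. In this instance, $\bar R$ and every $R(g)$ belong to $\mathcal F_{k+1}$. This part does not require Assumption 2(b).

The criterion is easy to apply in several cases.

- **Finite summaries.** The representation is learnable exactly when, for each $g\in\operatorname{supp}\pi$, the edges $\{(a,b):\phi(a,b)=g\}$ connect $\mathcal A\sqcup\mathcal B$. Connectivity forces $\alpha$ and $\beta$ to be constant. Otherwise, the indicator of a component is a code with $\rho=1$.
- **Sums.** The identity $e^{\mathrm ia}=e^{\mathrm i(a+b)}e^{-\mathrm ib}$ is a code in $\mathbb C=\mathbb R^2$. Hence $a+b$ is not learnable for any $\pi$.
- **Saturated sums.** Let $\phi$ be $a+b$ clipped to $[0,1]$. It is learnable exactly when $\pi(\{0,1\})=1$. The two extreme levels have connected graphs, while the preceding code works on $(0,1)$.

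For compact $\mathcal A$ and $\mathcal B$, Assumption 2(b) can be dropped from Theorem 1. Indeed, if some $a$ never attains $g$, then a bump function $\alpha$ near $a$, with $\beta=0$ and $\rho=1$, is a code near $g$. The same holds with the roles of $a$ and $b$ exchanged.

## 4 Estimation and Learning from One Exposure Matrix

### 4.1 Effect of Counting Neighbors

For counts, the lower bound is explicit and holds for every design and every sample size.

**Theorem 2 (Impossibility for Neighbor Counts).** Let the exposure matrix have any fixed distribution. Let $a_u$ and $b_i$ be any real functions of it, and let $\phi(a,b)=a+b$. Write $\int e^{\mathrm ig}\pi(dg)=\lambda e^{\mathrm ig_*}$ with $\lambda\ge0$. For every learner, there is an instance
$$r_{u,i}(1,g)=\cos\big(\theta_u+\vartheta_i+z(g-g_*)\big),\qquad z\in\{-1,1\},$$
such that, for all $d\ge2$,
$$\mathbb E\,\mathcal E_d(\hat R)\ \ge\ \frac{\lambda^2}{2mn}\sum_{u,i}\mathbb E\sin^2(a_u+b_i-g_*).$$

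Setting $a_u=0$ or $b_i=0$ covers the item-only and user-only counts. Thus the theorem applies to all three neighborhoods in the real-world experiments of Li et al.

For a concrete case, take (1) with $m=n$ and $p_{u,i}=\bar p=1/2$. Let $\pi=N(0,1/2)$, which is the limiting law of the observed representation. The bound tends to $e^{-1/2}(1-e^{-1})/4\approx0.096$. Learning fails although the exposures are fully randomized and the target distribution of $g$ is the observed one.

We next identify all scalar representations with this defect. Call $\phi:\mathbb R^2\to\mathbb R$ *regular* if it is real analytic, has positive partial derivatives $\phi_a$ and $\phi_b$, and is onto in each variable when the other is fixed. Define
$$\ell=\log(\phi_a/\phi_b),\qquad \kappa=\partial_a\partial_b\,\ell.$$
Up to normalization, $\kappa$ is the classical curvature of a three-web (Blaschke and Bol, 1938).

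**Theorem 3 (Additivity Is the Only Obstruction).** Under Assumptions 1–2, the following are equivalent for a regular $\phi$ and any $\pi$:

(i) $\phi$ is not learnable for $\pi$;

(ii) $\kappa\equiv0$;

(iii) $\psi(\phi(a,b))=f_1(a)+f_2(b)$ for some continuous strictly increasing functions $\psi,f_1,f_2$.

For example, $a+b+\tau\sin a\sin b$ is learnable for every $\tau\in(0,1)$, since $\kappa(0,\pi/2)=\tau$. This cannot be explained by overlap or connectivity. For every regular $\phi$, each level set matches each $a$ with exactly one $b$. Learnability depends on how these matchings change across nearby levels.

### 4.2 Proposed Alignment Estimator

Users with a given summary form a random subsample. After weighting, this subsample approximately preserves the inner products between columns of the feedback matrices. The same holds for items. Each observed block is therefore a copy of a *whole* matrix $W(g)$, up to an unknown rotation on each side. Our estimator fits these rotations jointly.

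Fix a target level $g_0$, a window $T$, and a small tolerance $\epsilon\le\min\{1,1/T\}$. Choose $h\in(0,\epsilon]$ such that
$$\omega\big(|\phi(a,b)-\phi(a',b')|\big)\le p_0\epsilon/4\quad\text{if } |a|,|b|\le1/\epsilon \text{ and } |a-a'|,|b-b'|<h.\tag{2}$$
Let $\mathcal A_\epsilon$ be a maximal $h$-separated subset of $\{a\in\mathcal A:|a|\le1/\epsilon\}$, and define $\mathcal B_\epsilon$ likewise. Put $\mathcal G_\epsilon=\phi(\mathcal A_\epsilon\times\mathcal B_\epsilon)\cup\{g_0\}$. A family $(W'(g))_{g\in\mathcal G_\epsilon}$ is *admissible* if
$$\|W'(g)\|_F\le1,\qquad \|W'(g)-W'(g')\|\le\omega(|g-g'|).$$
The true family $W$ is admissible.

**Step 1 (Weight).** For $a\in\mathcal A_\epsilon$, set
$$q_{u,a}=\mathbb P(|a_u-a|<h),\qquad P_a=\operatorname{diag}_u\big(\mathbb I\{|a_u-a|<h\}/\sqrt{q_{u,a}}\big).$$
Define $Q_b$ likewise for items. Let $Z$ have entries $o_{u,i}r_{u,i}/(p_{u,i}\sqrt{mn})$, and put $X_{ab}=P_aZQ_b$.

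**Step 2 (Align).** Find $\hat U_a\in\mathrm O(m)$, $\hat V_b\in\mathrm O(n)$ and an admissible family $\hat W$ such that
$$\|X_{ab}-\hat U_a\hat W(\phi(a,b))\hat V_b^\top\|\le\epsilon\qquad\text{for all }(a,b)\in\mathcal A_\epsilon\times\mathcal B_\epsilon.$$
Any measurable choice will do. If there is no solution, output zero.

**Step 3 (Assemble).** Assign each user with $|a_u|\le T$ to one $a\in\mathcal A_\epsilon$ with $|a_u-a|<h$. Let $D_a$ be diagonal, with entry $\sqrt{q_{u,a}}$ for users assigned to $a$ and zero for the others. Define $D'_b$ likewise. Output
$$\tilde W(g_0)=\sum_{a,b}D_a\hat U_a\hat W(g_0)\hat V_b^\top D'_b.$$

The estimator in Theorem 1(a) averages $\sqrt{mn}\,\tilde W(g_0)$ over a finite approximation of $\pi$, with slowly varying tuning parameters.

### 4.3 Further Theoretical Analysis

We now study rates. Let $\phi$ be regular, let $m\asymp n$, and let $\pi$ be the point mass at $g_0$. For a fixed $T>0$, define
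$$\mathrm{MSE}_T(\hat R)=\frac1{mn}\sum_{u,i:\ |a_u|,|b_i|\le T}\big(\hat r_{u,i}-r_{u,i}(1,g_0)\big)^2,\qquad \mathfrak M(\mathcal H)=\inf_{\hat R}\sup_{\mathcal H}\mathbb E\,\mathrm{MSE}_T(\hat R).$$

**Assumption 3 (Quantitative Overlap).** For every bounded interval, there is a constant $C$ such that, for all large $n$, each subinterval $I$ of length $|I|\ge n^{-1/3}$ satisfies
$$|I|/C\le\mathbb P(a_u\in I),\ \mathbb P(b_i\in I)\le C|I|\qquad\text{for all }u,i.$$

The counts (1) satisfy this assumption, again by the Berry–Esseen theorem.

Fix $\gamma\in(0,1/4]$. Let $\mathcal H(\gamma)$ consist of the instances with modulus $\omega(t)=t$ for which every nonzero singular value of $W(g_0)$ is at least $\gamma$. Let $\mathcal H^{\rm sep}(\gamma)$ be the subclass in which these nonzero singular values, listed with multiplicity, are at least $\gamma$ apart. The rank at other levels is unrestricted.

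**Theorem 4 (Minimax Rates).** Under Assumptions 1 and 3 with $s>0$:

(a) if $\kappa\not\equiv0$, then $cn^{-2/3}\le\mathfrak M(\mathcal H(\gamma))\le n^{-2/3+o(1)}$;

(b) if $\phi(a,b)=a+b$, then $\mathfrak M(\mathcal H(\gamma))\ge c$;

(c) for every regular $\phi$, including $a+b$,
$$cn^{-2/3}\le\mathfrak M(\mathcal H^{\rm sep}(\gamma))\le Cn^{-2/3}\log^2n.$$

Here $n$ is large and $c,C>0$ do not depend on $n$. The upper bounds also hold for $s=0$.

Reweighted loss minimization does not have the guarantee in (c). Take $\phi(a,b)=a+b$, $s=0$ and $r_{u,i}(1,g)=\cos(g-g_0)$. This instance belongs to $\mathcal H^{\rm sep}(\gamma)$, and its target is the all-ones matrix. The matrix with entries $\cos(a_u+b_i-g_0)$ lies in $\mathcal F_2$ and fits every recorded value exactly. It therefore minimizes every nonnegatively weighted squared loss of the recorded feedback, including N-IPS at any bandwidth. Its error does not vanish.

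Collecting a second log removes the obstruction without any spectral condition.

**Theorem 5 (Two Logs Suffice).** Suppose that we observe two independent logs of the same users and items, with the same potential feedback, each satisfying Assumptions 1–2. Then the conclusion of Theorem 1(a) holds, whether or not $\phi$ has a rotation code.

## 5 Conclusion

We characterized the row-column representations under which one exposure matrix suffices to learn a debiased personalized model. Rotation codes are the only obstruction, and neighbor counts have one. Nonzero curvature, separated singular values, or a second log removes it.

Our results have limitations. They concern a known representation and known propensities, and the upper bounds require propensities bounded away from zero. The alignment step is nonconvex, and we do not establish its computational efficiency. The rates hold on a fixed window of summaries.

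## References

- J. Aczél. *Lectures on Functional Equations and Their Applications.* Academic Press, 1966.
- A. Agarwal, D. Shah, and D. Shen. Synthetic interventions. arXiv:2006.07691, 2020.
- P. M. Aronow and C. Samii. Estimating average causal effects under general interference, with application to a social network experiment. *Annals of Applied Statistics*, 2017.
- W. E. Bishop and B. M. Yu. Deterministic symmetric positive semidefinite matrix completion. *NeurIPS*, 2014.
- W. Blaschke and G. Bol. *Geometrie der Gewebe.* Springer, 1938.
- L. Forastiere, E. M. Airoldi, and F. Mealli. Identification and estimation of treatment and interference effects in observational studies on networks. *JASA*, 2021.
- C. Gao, C. Harshaw, F. Sävje, and Y. Wang. On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726, 2026.
- T. R. Holford. The estimation of age, period and cohort effects for vital rates. *Biometrics*, 1983.
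- H. Li, C. Zheng, S. Ding, P. Wu, Z. Geng, F. Feng, and X. He. Be aware of the neighborhood effect: Modeling selection bias under interference. *ICLR*, 2024.
- R.-C. Li. New perturbation bounds for the unitary polar factor. *SIAM Journal on Matrix Analysis and Applications*, 1995.
- F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.
- M. Luo and Z. Zhang. Causal matrix completion under multiple treatments via mixed synthetic nearest neighbors. arXiv:2603.11942, 2026.
- L. Masoero et al. Multiple randomization designs: Estimation and inference with interference. arXiv:2112.13495, revised 2026.
- T. Schnabel, A. Swaminathan, A. Singh, N. Chandak, and T. Joachims. Recommendations as treatments: Debiasing learning and evaluation. *ICML*, 2016.
- R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
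- D. Viviano. Policy targeting under network interference. arXiv:1906.10258, 2019.
- X. Wang, R. Zhang, Y. Sun, and J. Qi. Doubly robust joint learning for recommendation on data missing not at random. *ICML*, 2019.
- R. Zheng and M. Tang. Chain-linked multiple matrix integration via embedding alignment. arXiv:2412.02791, 2024.

## A Related Work

**Learning under interference.** The closest work is Li et al. (2024), from which we take the ideal loss. Exposure mappings and their propensities are studied by Aronow and Samii (2017) and Forastiere et al. (2021). Masoero et al. (2026) consider interference through row and column treatment fractions, and estimate population averages. Viviano (2019) learns policies on networks under degree restrictions. Gao et al. (2026) prove an impossibility result for testing exposure mappings, whereas our lower bounds hold when the mapping is known and correct. We know of no earlier necessary and sufficient condition for personalized learning in this setting.

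**Matrix completion.** Counterfactual completion commonly assumes latent factors that are shared across treatments (Agarwal et al., 2020; Luo and Zhang, 2026). Theorem 1(a) assumes no factor model. The idea of aligning local spectral embeddings appears in Bishop and Yu (2014) and Zheng and Tang (2024), who treat overlapping blocks of one matrix. Our blocks come from different matrices $W(g)$. Blocks at the same level need not overlap, and their rotations may be impossible to resolve.

**Symmetry and identification.** The ambiguity for sums is related to the age-period-cohort problem (Holford, 1983). In our setting, randomization reveals linear trends in the summaries, but it cannot reveal rotations of a rotation-invariant population. Invariance of a latent distribution is also the device behind the impossibility theorem of Locatello et al. (2019). The equivalence of (ii) and (iii) in Theorem 3 is classical web geometry (Blaschke and Bol, 1938). Gaining smoothness by integration, as in Lemma 3, is a standard method for functional equations (Aczél, 1966).

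## B Proofs

### B.1 Proof of Theorem 1

**Lemma 1 (Blocks Are Rotated Copies).** Fix $\epsilon$. With probability tending to one, uniformly over $\mathcal H_\omega$, there are $U_a\in\mathrm O(m)$ and $V_b\in\mathrm O(n)$ such that, for all $(a,b)\in\mathcal A_\epsilon\times\mathcal B_\epsilon$,
$$\|X_{ab}-U_aW(\phi(a,b))V_b^\top\|\le\epsilon,\qquad \|P_aW(g_0)Q_b-U_aW(g_0)V_b^\top\|\le\epsilon.$$

*Proof.* The nets are fixed finite sets. By Assumption 2(a), $\|P_a\|$ and $\|Q_b\|$ are bounded. The diagonal entries of $P_a^2$ are independent with mean one, and so are those of $Q_b^2$.

Let $F$ be the horizontal concatenation of the matrices $W(g)$, $g\in\mathcal G_\epsilon$. Its rows $f_u$ satisfy $|f_u|^2\le|\mathcal G_\epsilon|/m$. Therefore
$$\mathbb E\|F^\top(P_a^2-I)F\|_F^2=\sum_u\operatorname{Var}\big((P_a^2)_{uu}\big)\,|f_u|^4=O(1/m).$$
Let the columns of $E$ be the left singular vectors of $F$ with singular value above $\tau=m^{-1/6}$. Then $E=FC$ with $\|C\|\le1/\tau$, so
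$$G:=E^\top P_a^2E=I+O_P(m^{-1/6}).$$
The matrix $P_aEG^{-1/2}$ has orthonormal columns, so it equals $U_aE$ for some $U_a\in\mathrm O(m)$. Hence
$$\|(P_a-U_a)F\|\le\|G^{1/2}-I\|\,\|F\|+(\|P_a\|+1)\tau=o_P(1).$$
Applying the same argument to the transposes gives $V_b$. For every $g\in\mathcal G_\epsilon$, it follows that
$$P_aW(g)Q_b-U_aW(g)V_b^\top=(P_a-U_a)W(g)Q_b+U_aW(g)(Q_b-V_b^\top)=o_P(1).$$

Now let $g=\phi(a,b)$. Write $\sqrt{mn}\,(Z-W(g))=\Xi+H$, where
$$\Xi_{u,i}=\frac{o_{u,i}\{r_{u,i}(1,g)+\xi_{u,i}\}}{p_{u,i}}-r_{u,i}(1,g),\qquad H_{u,i}=\frac{o_{u,i}\{r_{u,i}(1,\phi(a_u,b_i))-r_{u,i}(1,g)\}}{p_{u,i}}.\tag{3}$$
The entries of $\Xi$ are independent and centered, with bounded fourth moments. Thus
$$\mathbb E\|\Xi\|^4\le\mathbb E\operatorname{tr}\big[(\Xi\Xi^\top)^2\big]=O\big(mn(m+n)\big),$$
and $\|\Xi\|/\sqrt{mn}=o_P(1)$. By (2), $|H_{u,i}|\le\epsilon/4$ on the block selected by $P_a$ and $Q_b$. Consequently,
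$$\frac{\|P_aHQ_b\|_F}{\sqrt{mn}}\le\frac\epsilon4\Big(\frac{\operatorname{tr}P_a^2\,\operatorname{tr}Q_b^2}{mn}\Big)^{1/2}=\frac\epsilon4+o_P(1).$$
Combining these estimates proves the lemma. No independence between row and column summaries was used. ∎

**Lemma 2 (Rigidity).** Suppose that $g_0\in\operatorname{supp}\pi$ and that no neighborhood of $g_0$ carries a rotation code. For all $T,\eta>0$, the following holds for sufficiently small $\epsilon$, uniformly in $m$ and $n$. If $W,W'$ are admissible, $A_a,B_b$ are orthogonal, and
$$\|A_aW(\phi(a,b))B_b^\top-W'(\phi(a,b))\|\le2\epsilon\quad\text{on }\mathcal A_\epsilon\times\mathcal B_\epsilon,\tag{4}$$
then $\|A_aW(g_0)B_b^\top-W'(g_0)\|\le\eta$ for all net points with $|a|,|b|\le T$.

*Proof.* Suppose not. Take counterexamples indexed by $j$, with $\epsilon_j\to0$, whose violating net points $(\bar a_j,\bar b_j)$ converge to some $(\bar a,\bar b)$. We will extract a rotation code.

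*Normalization.* Pad $W,W'$ with zeros, and the orthogonal matrices with identity blocks, so that all matrices are square and their size tends to infinity. Change orthonormal bases separately for $W$ and $W'$, absorbing the changes into $A_a$ and $B_b$. We may then assume that $W(g_0)=\Sigma_j$ and $W'(g_0)=\Sigma'_j$ are diagonal, with nonnegative nonincreasing entries.

For each $a\in\mathcal A$, fix net points $a_j\to a$, using $\bar a_j$ when $a=\bar a$. Do the same for $\mathcal B$. All limits below are along one free ultrafilter, so every bounded sequence in a finite-dimensional space converges.

*Reduction to finite dimension.* If $\phi(a,b)=g_0$, then (4) and admissibility give
$$\|A_{a_j}\Sigma_jB_{b_j}^\top-\Sigma'_j\|\to0.\tag{5}$$
Singular values are 1-Lipschitz in operator norm, so $\|\Sigma_j-\Sigma'_j\|\to0$. Let $\sigma_l$ be the common limit of their $l$-th diagonal entries. The Frobenius bound gives $\sigma_l\le l^{-1/2}$. The assumed violation implies $\sigma_1>0$. We can therefore choose $k$ with $\sigma_k>\sigma_{k+1}$ and $\sigma_{k+1}<\eta/2$.

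By Assumption 2(b), every $a$ occurs in (5). Multiplying each matrix in (5) by its transpose gives
$$\|A_{a_j}\Sigma_j^2-\Sigma_j^2A_{a_j}\|\to0.$$
Partition all matrices after the first $k$ coordinates. Each off-diagonal block of this commutator has norm at least $\sigma_k^2-\sigma_{k+1}^2-o(1)$ times the norm of the corresponding block of $A_{a_j}$. The off-diagonal blocks of $A_{a_j}$ thus tend to zero, and its leading block converges to some $\alpha(a)\in\mathrm O(k)$. The same argument for $B_{b_j}$ gives $\beta(b)\in\mathrm O(k)$.

For $g=\phi(a,b)$, let $M(g)$ and $M'(g)$ be the limits of the leading blocks of $W(\phi(a_j,b_j))$ and $W'(\phi(a_j,b_j))$. By admissibility, these limits depend only on $g$ and are continuous on $\mathcal G$. At $g_0$, both equal $\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. Taking leading blocks in (4) yields
$$\alpha(a)\,M(\phi(a,b))\,\beta(b)^\top=M'(\phi(a,b))\qquad\text{for all }a,b.\tag{6}$$

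*Construction of the code.* Let $J$ be the open neighborhood of $g_0$ on which $M$ and $M'$ are invertible. Given $a$, choose $b$ with $\phi(a,b)=g_0$. For $a'$ near $a$,
$$\alpha(a')=M'(\phi(a',b))\,\beta(b)\,M(\phi(a',b))^{-1}.$$
Hence $\alpha$ is continuous, and likewise $\beta$.

Let $S(g)$ and $S'(g)$ be the orthogonal factors in the polar decompositions of $M(g)$ and $M'(g)$. They are continuous on $J$. By (6) and uniqueness of the polar decomposition,
$$\alpha(a)=S'(g)\,\beta(b)\,S(g)^\top\qquad\text{if }g=\phi(a,b)\in J.$$
The map $\rho(g):Y\mapsto S'(g)YS(g)^\top$ is orthogonal on $\mathbb R^{k\times k}$ with the Frobenius norm. Since no code exists, both $\alpha$ and $\beta$ must be constant.

Equation (6) now gives $\alpha(\bar a)M(g_0)\beta(\bar b)^\top=M'(g_0)$. Therefore
$$\lim\|A_{\bar a_j}\Sigma_jB_{\bar b_j}^\top-\Sigma'_j\|\le2\sigma_{k+1}<\eta,$$
a contradiction. ∎

**Proof of Theorem 1(a).** Fix $g_0\in\operatorname{supp}\pi$ and $T,\eta>0$. Every neighborhood of $g_0$ has positive $\pi$-measure, so Lemma 2 applies. Choose $\epsilon\le\min\{\eta,1,1/T\}$ small enough for that lemma with window $T+1$.

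On the event of Lemma 1, Step 2 is feasible. Any solution satisfies (4) with $W'=\hat W$, $A_a=\hat U_a^\top U_a$ and $B_b=\hat V_b^\top V_b$. Hence, for all net points used in Step 3,
$$\Delta_{ab}:=\hat U_a\hat W(g_0)\hat V_b^\top-P_aW(g_0)Q_b\quad\text{satisfies}\quad\|\Delta_{ab}\|\le2\eta.$$

The matrices $\Pi=\sum_aD_aP_a$ and $\Pi'=\sum_bQ_bD'_b$ are the coordinate projections onto the users and items in the window. The $D_a$ have disjoint supports, as do the $D'_b$. By Cauchy–Schwarz,
$$\|\tilde W(g_0)-\Pi W(g_0)\Pi'\|=\Big\|\sum_{a,b}D_a\Delta_{ab}D'_b\Big\|\le2\eta\Big(\sum_a\|D_a\|^2\sum_b\|D'_b\|^2\Big)^{1/2}.$$
If $\mathcal A\subseteq\mathbb R^q$, a volume comparison shows that each point lies in at most $3^q$ of the balls of radius $h$ centered on the net. Assumption 2(a) then gives $\limsup\sum_a\|D_a\|^2\le3^q\mu(\mathcal A)$, and similarly for items. The right side is thus eventually at most $C\eta$, with $C$ independent of $T$ and $\epsilon$.

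Moreover, $\|W(g_0)-\Pi W(g_0)\Pi'\|_F^2$ is at most the fraction of users outside the window plus the fraction of items outside it. By tightness, its expectation is small for large $T$. We can therefore estimate $W(g_0)$ in operator norm with any prescribed accuracy and confidence, for all large $m,n$.

By boundedness and equicontinuity, $\bar W=\bar R/\sqrt{mn}$ is approximated, uniformly over $\mathcal H_\omega$, by fixed finite convex combinations of matrices $W(g_0)$ with $g_0\in\operatorname{supp}\pi$. Letting the accuracy improve slowly with $m,n$ gives an estimator $\tilde W$ with $\|\tilde W-\bar W\|\to0$ in probability, uniformly over $\mathcal H_\omega$. Put $\tilde R=\sqrt{mn}\,\tilde W$.

Finally, let $\hat f$ minimize $\|f-\tilde W\|_F$ over $f\in\mathcal F_d/\sqrt{mn}$. Each such $f$ has nuclear norm at most $\sqrt d$, so
$$\|\hat f-\bar W\|_F^2-\|f-\bar W\|_F^2\le2\langle\hat f-f,\tilde W-\bar W\rangle\le4\sqrt d\,\|\tilde W-\bar W\|.$$
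The excess loss is also at most 4, so its expectation tends to zero. ∎

**Proof of Theorem 1(b).** Replace $\alpha,\beta,\rho$ by $(\alpha,1)$, $(\beta,1)$ and $\operatorname{diag}(\rho,1)$. Define the reflections
$$A(a)=I-\frac{2\alpha(a)\alpha(a)^\top}{|\alpha(a)|^2},\qquad B(b)=I-\frac{2\beta(b)\beta(b)^\top}{|\beta(b)|^2}.$$
They are continuous. Because of the appended coordinate, they determine $\alpha$ and $\beta$, so they are not both constant. If $g=\phi(a,b)\in J$, then $A(a)=\rho(g)B(b)\rho(g)^\top$, and hence
$$A(a)\rho(g)B(b)=\rho(g).\tag{7}$$

Choose $g_0\in J\cap\operatorname{supp}\pi$. Let $\chi:\mathcal G\to[0,1]$ be continuous with $\chi(g_0)=1$, supported in a compact subset of $J$ on which $\|\rho-\rho(g_0)\|\le1/2$. Then $\bar M=\int\chi\rho\,d\pi$ is invertible.

Draw $v_u$ and $w_i$ independently and uniformly from the unit sphere of $\mathbb R^{k+1}$, and set
$$r_{u,i}(1,g)=\chi(g)\,v_u^\top\rho(g)\,w_i,$$
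with value zero outside $J$. These instances share one modulus, and $\bar R$ and all $R(g)$ lie in $\mathcal F_{k+1}$. In particular, $\mathcal E_d(\hat R)=\|\hat R-\bar R\|_F^2/(mn)$ for $d\ge k+1$.

Put $v'_u=A(a_u)v_u$ and $w'_i=B(b_i)w_i$. Conditionally on the exposures and the noise, $(v',w')$ has the same law as $(v,w)$. By (7), the two collections generate identical recorded feedback. Thus every learner has the same expected squared error for the two targets $\bar R$ and $\bar R'$. The parallelogram law gives
$$\mathbb E\frac{\|\hat R-\bar R\|_F^2}{mn}\ge\frac{\mathbb E\|\bar R-\bar R'\|_F^2}{4mn}=\frac1{4(k+1)^2mn}\sum_{u,i}\mathbb E\|A(a_u)\bar MB(b_i)-\bar M\|_F^2.$$

If $A(a)\bar MB(b)=\bar M$ held for all $a,b$, then invertibility would make both $A$ and $B$ constant. The last norm is therefore bounded below on some product of balls $I\times I'$. By Assumption 2(a) and the law of large numbers, with probability tending to one a fixed positive fraction of the $a_u$ lie in $I$ and a fixed positive fraction of the $b_i$ lie in $I'$. So the risk averaged over instances is at least some $c>0$, and some instance has risk at least $c$. ∎

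### B.2 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Draw $z$ uniformly from $\{-1,1\}$ and the angles uniformly modulo $2\pi$, all independently. For either sign, $\bar R_{u,i}=\lambda\cos(\theta_u+\vartheta_i)$, so $\bar R\in\mathcal F_2$. Define
$$\theta'_u=\theta_u+z(a_u-g_*),\qquad\vartheta'_i=\vartheta_i+zb_i\pmod{2\pi}.$$
Given $z$ and the exposures, these angles are independent and uniform. Hence $z$ is independent of the collection consisting of the exposures, the noise and the primed angles. This collection determines the data, since $r_{u,i}=\cos(\theta'_u+\vartheta'_i)+\xi_{u,i}$.

Conditionally on the collection, the target
$$\bar R_{u,i}=\lambda\cos\big(\theta'_u+\vartheta'_i-z(a_u+b_i-g_*)\big)$$
has variance $\lambda^2\sin^2(\theta'_u+\vartheta'_i)\sin^2(a_u+b_i-g_*)$. This bounds the conditional squared error of every learner from below. Averaging over the angles, the exposures and the pairs proves the theorem. ∎

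For regular $\phi$, let $\mathsf b(a,g)$ and $\mathsf a(b,g)$ be the analytic solutions of $\phi(a,b)=g$. Given $T_1>0$ and a bounded open interval $J\ni g_0$, put
$$I_0=[-T_1-2,T_1+2],\qquad I_1=\mathsf b(I_0,\bar J),\qquad I_2=\mathsf a(I_1,\bar J),$$
and choose $T'$ such that
$$I_0\cup I_1\cup I_2\subset(-T',T').\tag{8}$$

**Lemma 3 (Approximate Codes Are Nearly Constant).** Let $\phi$ be regular with $\kappa\not\equiv0$, and let $0<\epsilon\le1$. Let $\rho:J\to\mathrm O(k)$ be continuous with $\|\rho(g)-\rho(g_0)\|\le1/2$. Let $\alpha,\beta:[-T',T']\to\mathbb R^k$ be measurable with norms at most $K$, and suppose that
$$|\alpha(a)-\rho(\phi(a,b))\beta(b)|\le\epsilon\qquad\text{whenever }\phi(a,b)\in J.$$
Then, for every integer $t\ge2$, the oscillation of $\alpha$ on $[-T_1,T_1]$ is at most $C\epsilon^{1-1/t}$. The constant $C$ depends only on $\phi,J,g_0,T_1,K$ and $t$.

*Proof.* Fix a smooth probability density $\chi$ with compact support in $J$. The matrix $\Lambda=\int\chi(g)\rho(g)\,dg$ satisfies $\|\Lambda^{-1}\|\le2$. For $a\in I_0$ and $b\in I_1$, define
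$$\tilde\alpha(a)=(\Lambda^\top)^{-1}\!\int\chi(\phi(a,b))\,\phi_b(a,b)\,\beta(b)\,db,\qquad\tilde\beta(b)=\Lambda^{-1}\!\int\chi(\phi(a,b))\,\phi_a(a,b)\,\alpha(a)\,da.$$
The substitution $g=\phi(a,b)$ shows that $|\tilde\alpha-\alpha|\le2\epsilon$ and $|\tilde\beta-\beta|\le2\epsilon$. Differentiation under the integrals shows that $\tilde\alpha$ and $\tilde\beta$ are smooth, with derivatives up to order $t$ bounded by $C$.

Fix $g\in J$ and put $e(a)=\tilde\alpha(a)-\rho(g)\tilde\beta(\mathsf b(a,g))$. On $I_0$, we have $|e|\le5\epsilon$ and $|e^{(t)}|\le C$. At a point with $|a|\le T_1+1$, the Taylor polynomial of $e$ of degree $t-1$ is therefore $O(\epsilon)$ on an interval of radius $\epsilon^{1/t}$. By equivalence of norms on polynomials of degree $t-1$, its linear coefficient is $O(\epsilon^{1-1/t})$.

Since $\partial_a\mathsf b=-\exp\ell$ and $\rho(g)$ preserves norms, we obtain
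$$|\tilde\alpha'(a)|=\exp\{\ell(a,b)\}\,|\tilde\beta'(b)|+O(\epsilon^{1-1/t})\qquad\text{if }|a|\le T_1+1,\ \phi(a,b)\in J.\tag{9}$$

Take $|a_1|\le T_1$ and $b_1=\mathsf b(a_1,g_0)$. The analytic function $\kappa$ does not vanish identically on any open set. So there are points $(a_2,b_2)$ arbitrarily close to $(a_1,b_1)$ with
$$\Delta=\ell(a_1,b_1)-\ell(a_2,b_1)+\ell(a_2,b_2)-\ell(a_1,b_2)\ne0.$$
Choose one with $|a_2-a_1|<1$ and all four corners in $\phi^{-1}(J)$. The same $b_1,a_2,b_2$ work when $a_1$ moves slightly. By compactness, we may therefore take $|\Delta|$ bounded below uniformly in $a_1$.

Applying (9) successively at the four corners gives
$$|\tilde\alpha'(a_1)|=\exp(\Delta)\,|\tilde\alpha'(a_1)|+O(\epsilon^{1-1/t}).$$
Hence $|\tilde\alpha'|=O(\epsilon^{1-1/t})$ on $[-T_1,T_1]$. Integrating and using $|\tilde\alpha-\alpha|\le2\epsilon$ completes the proof. ∎

**Proof of Theorem 3.** Suppose (ii) holds. Then $\ell(a,b)=\ell_1(a)-\ell_2(b)$ for smooth functions $\ell_1,\ell_2$. Choose $f_j$ with $f_j'=\exp\ell_j$. The derivative of $f_1(a)+f_2(\mathsf b(a,g))$ in $a$ is $f_1'-f_2'\exp\ell=0$. This gives (iii), with $\psi(g)=f_1(0)+f_2(\mathsf b(0,g))$.

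Suppose (iii) holds. Then $e^{\mathrm if_1(a)}=e^{\mathrm i\psi(\phi(a,b))}e^{-\mathrm if_2(b)}$ is a rotation code on $\mathbb R$, and Theorem 1(b) gives (i).

Suppose (i) holds. By Theorem 1(a), there is a code on a nonempty open set. Shrink this set to a bounded interval $J\ni g_0$ on which $\|\rho-\rho(g_0)\|\le1/2$. If $\kappa\not\equiv0$, Lemma 3 with $\epsilon\to0$ shows that $\alpha$ is constant on every bounded interval. Then $\beta(b)=\rho(g_0)^\top\alpha(\mathsf a(b,g_0))$ is constant too, a contradiction. Thus (ii) holds. ∎

### B.3 Proof of Theorem 4

Besides Bernstein's inequality, we use two published facts.

- An $l\times l$ matrix with independent centered entries of sub-Gaussian norm at most $K$ has operator norm at most $CK(\sqrt l+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.4.5).
- If two square matrices $M,M'$ have least singular values at least $\sigma>0$, their orthogonal polar factors differ by at most $\|M-M'\|/\sigma$ in operator norm (R.-C. Li, 1995).

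Set $h=n^{-1/3}$, $\epsilon=n^{-1/3}\log n$ and $J=(g_0-\gamma/8,g_0+\gamma/8)$. Choose $T_1\ge T$ with $|\mathsf a(b,g_0)|\le T_1$ for $|b|\le T$, and choose $T'$ as in (8).

Partition $\mathbb R$ into cells $[jh,(j+1)h)$. For real $a,b$, define $P_a,Q_b,X_{ab}$ as in Step 1 of Section 4.2, using the cells containing $a$ and $b$ in place of balls. Only cells in a fixed bounded interval will be used. On these cells, the nonzero entries of $P_a$ and $Q_b$ have order $h^{-1/2}$. Matrix error terms are in operator norm, uniformly over cells and instances.

**Concentration.** Write the singular value decomposition as $W(g_0)=U\Sigma V^\top$, with rank $k\le\gamma^{-2}$. Since $U=W(g_0)V\Sigma^{-1}$, the entries of $U$ are $O(n^{-1/2})$. The same holds for $V$. Put $M(g)=U^\top W(g)V$. This map is 1-Lipschitz, with $\|M\|\le1$ and $M(g_0)=\Sigma$.

We claim that, with probability $1-O(1/n)$, each cell contains $O(nh)$ users and items, and for $g=\phi(a,b)$,
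$$X_{ab}=P_aW(g)Q_b+O(\epsilon),\tag{10}$$
$$U^\top P_a^2U=I+O(\epsilon),\quad V^\top Q_b^2V=I+O(\epsilon),\quad U^\top P_a^2W(g)Q_b^2V=M(g)+O(\epsilon).\tag{11}$$

For any fixed bounded numbers $c_u$, Bernstein's inequality gives
$$\frac1m\sum_uc_u\big((P_a^2)_{uu}-1\big)=O(\epsilon)\quad\text{with probability at least }1-n^{-5},\tag{12}$$
and similarly for items. We will use this bound $O(n^2)$ times. Taking $c_u=1$ gives $\operatorname{tr}P_a^2,\operatorname{tr}Q_b^2=O(n)$, and hence the bound on cell counts. It also gives $\|P_aW(g)Q_b\|_F=O(1)$ and $\|P_a(W(g)-W(g'))Q_b\|_F=O(|g-g'|)$. It therefore suffices to check (10) and (11) at one point of each pair of cells.

For (10), use decomposition (3). The term $H$ contributes $O(h)$. Let $l=O(nh)$ bound the cell counts. The first published fact, with a union bound over at most $(mn)^l$ submatrices and $O(h^{-2})$ levels, bounds every $l\times l$ submatrix of $\Xi$ by $O(\sqrt{l\log n})$. This includes the randomly selected block. After scaling, its contribution is $O(\sqrt{\log n/(nh)})=O(\epsilon)$.

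The first two estimates in (11) follow entrywise from (12). For the third, write the difference as
$$U^\top(P_a^2-I)W(g)\,Q_b^2V+U^\top W(g)(Q_b^2-I)V.$$
By (12), each entry of $U^\top(P_a^2-I)W(g)$ is $O(\epsilon/\sqrt n)$. Each column of $Q_b^2V$ has $\ell^1$ norm $O(\sqrt n)$, so the first term is $O(\epsilon)$. The entries of $U^\top W(g)$ are deterministic and $O(n^{-1/2})$, so the item version of (12) bounds the second term. This proves the claim, and we work on its event.

**The estimator.** For each user cell meeting $[-T',T']$, choose a point $a$ in it and put $b=\mathsf b(a,g_0)$. Let $\hat U_a$ contain the left singular vectors of $X_{ab}$ with singular value above $\gamma/2$.

By (10) and (11), $X_{ab}=(P_aU)\Sigma(Q_bV)^\top+O(\epsilon)$, and both outer factors have orthonormal columns up to $O(\epsilon)$. So exactly $k$ singular vectors are selected. If $k=0$, output zero. Otherwise, each selected vector is the image under $X_{ab}$ of a vector of norm at most $2/\gamma$, and is therefore within $O(\epsilon)$ of the range of $P_aU$. Defining $\hat V_b$ symmetrically, we obtain
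$$\hat U_a=P_aUA_a^\top+O(\epsilon),\qquad\hat V_b=Q_bVB_b^\top+O(\epsilon),$$
for some $A_a,B_b\in\mathrm O(k)$ that are constant on cells. By (10) and (11),
$$\hat U_a^\top X_{ab}\hat V_b=A_aM(\phi(a,b))B_b^\top+O(\epsilon)\qquad\text{on }[-T',T']^2.$$

Now minimize, to within $\epsilon$,
$$\sup_{|a|,|b|\le T'}\big\|\hat U_a^\top X_{ab}\hat V_b-\hat A_a\hat M(\phi(a,b))\hat B_b^\top\big\|.$$
Here $\hat A_a,\hat B_b\in\mathrm O(k)$ are constant on cells, and $\hat M$ ranges over 1-Lipschitz maps with $\|\hat M\|\le1$ and $\sigma_{\min}(\hat M(g_0))\ge\gamma$. The triple $(A,B,M)$ is feasible. Hence $\alpha(a)=\hat A_a^\top A_a$ and $\beta(b)=\hat B_b^\top B_b$ satisfy
$$\alpha(a)M(\phi(a,b))\beta(b)^\top=\hat M(\phi(a,b))+O(\epsilon).\tag{13}$$

Estimate the $(a,b)$ block of $W(g_0)$ by
$$P_a^+\hat U_a\hat A_a\hat M(g_0)\hat B_b^\top\hat V_b^\top Q_b^+,$$
where $+$ denotes the pseudoinverse. Multiply by $\sqrt{mn}$ and clip the entries to $[-1,1]$, which cannot increase the error.

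Before rescaling and clipping, the error in a block has rank at most $2k$. Its Frobenius norm is thus at most
$$Ch\big(\epsilon+\|\alpha(a)\Sigma\beta(b)^\top-\hat M(g_0)\|\big).$$
Let $\Omega$ be the oscillation of $\alpha$ on $[-T_1,T_1]$. For $|a|,|b|\le T$, applying (13) at $(\mathsf a(b,g_0),b)$ bounds the last display by $Ch(\epsilon+\Omega)$. Summing squares over $O(h^{-2})$ blocks gives
$$\mathrm{MSE}_T\le C(\epsilon+\Omega)^2.\tag{14}$$
The exceptional event adds $O(1/n)$ to the expected loss.

**Upper bound in (a).** On $J$, the least singular values of $M$ and $\hat M$ are at least $\gamma/2$. Their polar factors $S$ and $\hat S$ are therefore $2/\gamma$-Lipschitz. Define $\rho(g):Y\mapsto\hat S(g)YS(g)^\top$. Then $\|\rho(g)-\rho(g_0)\|\le4|g-g_0|/\gamma\le1/2$. Taking polar factors in (13) gives
$$\alpha(a)=\rho(\phi(a,b))\beta(b)+O(\epsilon)\qquad\text{if }\phi(a,b)\in J.$$
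Lemma 3 yields $\Omega\le C_t\epsilon^{1-1/t}$ for every $t\ge2$. By (14), the risk is at most $n^{-2/3+o(1)}$.

**Upper bound in (c).** Apply (13) with $b=\mathsf b(a,g_0)$. This gives
$$\alpha(a)\Sigma^2\alpha(a)^\top=\hat M(g_0)\hat M(g_0)^\top+O(\epsilon).$$
So $\alpha(0)^\top\alpha(a)$ commutes with $\Sigma^2$ up to $O(\epsilon)$. The diagonal entries of $\Sigma^2$ are at least $\gamma^2$ apart. Hence this orthogonal matrix is within $O(\epsilon)$ of a diagonal sign matrix.

If $|a-a'|\le h$, applying (13) at $(a,b)$ and $(a',b)$ gives $\alpha(a)-\alpha(a')=O(\epsilon)$. For large $n$, adjacent cells therefore have the same sign matrix. Thus $\Omega=O(\epsilon)$, and (14) proves the bound.

**Lower bounds in (a) and (c).** Draw independent uniform signs $z_u$, and set
$$r_{u,i}(1,g)=\tfrac12+z_u\,(h-|g-g_0|)_+.$$
For large $n$, the matrix $W(g_0)$ has rank one and singular value at least $1/4$. These instances thus belong to $\mathcal H^{\rm sep}(\gamma)$.

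With probability tending to one, the cell counts are $O(nh)$ and the window contains a fixed positive fraction of the users and of the items. Condition on exposures with these properties. A user with $|a_u|\le T$ has only $O(nh)$ items with $|\phi(a_u,b_i)-g_0|<h$. The two values of $z_u$ therefore give Gaussian observations whose mean vectors have squared distance $O(nh^3)=O(1)$. Other rows carry no information about $z_u$. Since $s>0$, its expected posterior variance is bounded below by a constant. Each entry in the window then has Bayes squared error at least $ch^2=cn^{-2/3}$.

**Lower bound in (b).** Use the random instances of Theorem 2, with $\lambda=1$ and $g_*=g_0$. By the law of large numbers, both nonzero singular values of $W(g_0)$ tend to $1/2$ in probability. So the instance lies in $\mathcal H(\gamma)$ with probability tending to one.

Sum the conditional variances from the proof of Theorem 2 over the window. The function $\sin^2(a+b-g_0)$ is bounded below on some rectangle in $[-T,T]^2$. By Assumption 3 and the law of large numbers, the Bayes risk is at least a positive constant. We may restrict to learners with entries in $[-1,1]$, for which instances outside $\mathcal H(\gamma)$ contribute $o(1)$. ∎

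### B.4 Proof of Theorem 5

Use the combined summaries $(a_u^1,a_u^2)\in\mathcal A^2$ and $(b_i^1,b_i^2)\in\mathcal B^2$. Equip each product with the maximum of the two Euclidean norms, so that balls are products of balls. By independence of the logs, Assumption 2(a) holds on these spaces.

Run the estimator of Section 4.2 with two data blocks for each pair of net points $(a,b)$. The block from log $l\in\{1,2\}$ is fitted at level $\phi(a^l,b^l)$. Both fits use the same $\hat U_a,\hat V_b$ and $\hat W$, and $\mathcal G_\epsilon$ contains the levels from both logs.

The rotations in Lemma 1 depend only on $P_a$, $Q_b$ and the true family $W$. That lemma therefore holds for both logs with common rotations. The proof of Lemma 2 is unchanged through (6), and now gives
$$\alpha(a)M(g_0)\beta(b)^\top=M'(g_0)\qquad\text{if }\phi(a^1,b^1)=g_0\ \text{ or }\ \phi(a^2,b^2)=g_0.$$

Given $a,\tilde a\in\mathcal A^2$, Assumption 2(b) provides $b\in\mathcal B^2$ with $\phi(a^1,b^1)=\phi(\tilde a^2,b^2)=g_0$. Since $M(g_0)$ is invertible, $\alpha(a)=\alpha(\tilde a)$. Thus $\alpha$ is constant, and by symmetry so is $\beta$.

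Constancy was the only consequence of the absence of codes used in Lemma 2. The conclusion of that lemma follows, and the proof of Theorem 1(a) applies unchanged. ∎
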